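# Ladder Momentum Method for Least Squares: Optimal Sample and Iteration Complexity for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design and analyze Ladder, a mini-batch stochastic gradient method for least squares regression. It keeps $O(\log\kappa)$ momentum buffers, where $\kappa$ is the condition number of the covariance matrix. With batch size $B$, it shrinks the initial error by a factor $\epsilon$ in $O((\sqrt\kappa+D/B)\log\frac1\epsilon)$ iterations, where $D$ is an explicit function of the eigenvalues. Label noise adds only a term of the statistically optimal order. We prove a matching lower bound for every spectral profile and batch size, against all methods that combine past gradients with prescribed scalar coefficients. These coefficients may vary with time and the memory may be unbounded. Within this class, the optimal number of samples and the optimal number of iterations are therefore attained together, up to absolute constants.

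## 1 Introduction

Stochastic gradient descent (SGD) has two costs: the number of samples it processes and the number of sequential iterations it takes. For least squares with covariance $H\in\mathbb R^{d\times d}$ and smallest eigenvalue $\mu$, SGD needs about $\Gamma=\operatorname{tr}H/\mu$ samples to halve the error. Mini-batching spreads these over as few as $\kappa$ iterations (Jain et al., 2018b; Ma et al., 2018).

Momentum can lower either cost. The heavy ball method tolerates larger batches and reaches $\sqrt\kappa$ iterations (Lee et al., 2022; Garg & Dereziński, 2026), but it does not save samples (Kidambi et al., 2018; Morwani et al., 2026). Accelerated SGD (ASGD) needs only about $\sqrt{d\Gamma}$ samples (Jain et al., 2018a), but its guarantee has a long range of diminishing returns in the batch size (Liu & Belkin, 2020). Morwani et al. (2026) prove lower bounds on the batch size tradeoffs of both methods for Gaussian data. Further work treats power-law spectra (Yarotsky & Velikanov, 2025; Yarotsky, 2025; Ferbach et al., 2025; Wang et al., 2026).

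These results concern particular methods or particular spectra, and they leave two questions open. How few samples can any momentum method use on a given spectrum? Must a method that uses so few pay for it in iterations?

**Ladder.** We answer both questions up to absolute constants. Our method feeds each stochastic gradient into a ladder of momentum buffers, two for each dyadic time scale, and takes a fixed signed combination of them.

**The main insight.** Let $m_j$ be the number of eigenvalues in $[4^j\mu,4^{j+1}\mu)$, and put

$$D:=\Big(\sum_j\sqrt{2^jm_j}\Big)^2. \tag{1}$$

Then the optimal number of iterations is of order

$$\Big(\sqrt\kappa+\frac DB\Big)\log\frac1\epsilon .$$

The quantity $D$ equals $\operatorname{tr}H^{1/2}/\sqrt\mu$ up to a factor $O(\log\kappa)$. It is always $O(\sqrt{d\Gamma})$, and it can be smaller by a factor $\sqrt d$.

Formula (1) solves a budgeting problem. A method can damp the noise at each scale of the spectrum, but the total damping available over all scales is bounded. Ladder divides this budget optimally, and our lower bound shows that no schedule can enlarge it.

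**Outline.** Section 2 states the problem and Section 3 the method. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 interprets the rate and compares it with earlier work. Section 7 gives an extension to coordinate sampling.

## 2 The problem

We minimize $\frac12\mathbf E(y-x^Tw)^2$ over $w\in\mathbb R^d$, given independent samples of $(x,y)$. Let $H=\mathbf E\,xx^T$ and $\|u\|_H^2=u^THu$. The excess loss of $w$ is $\frac12\|w-w_*\|_H^2$, where $w_*$ is the minimizer. Throughout, $C$ and $c$ denote positive absolute constants.

**Data.** We assume that

$$\mathbf E[y\mid x]=x^Tw_*,\qquad \operatorname{Var}(y\mid x)\le\sigma^2,\qquad \mathbf E(x^Tu)^4\le\alpha\|u\|_H^4\quad\text{for all }u. \tag{2}$$

*Example.* In a *noiseless Gaussian problem*, $x\sim N(0,H)$ and $y=x^Tw_*$. Here $\alpha=3$ and $\sigma=0$.

**Spectrum.** Fix a profile $\lambda_1\ge\dots\ge\lambda_d=\mu>0$ and let $\kappa=\lambda_1/\mu$. We call $H$ *admissible* if its eigenvalues can be labeled $h_1,\dots,h_d$ so that $\mu\le h_i\le\lambda_i$. Let $J=\lfloor\log_4\kappa\rfloor$ and

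$$I_j=\{i:4^j\le\lambda_i/\mu<4^{j+1}\},\qquad m_j=|I_j|,\qquad j=0,\dots,J.$$

From now on, $D$ is defined by (1) with these counts.

**Methods.** At iteration $t$ we draw $B$ fresh samples and let $g_t$ be the average of $x(x^Tw_t-y)$ over them. A *linear method* with $T$ iterations is a strictly lower triangular real matrix $K$, indexed by $0,\dots,T$. It computes

$$w_t=w_0-\sum_{s<t}K_{ts}\,g_s \tag{3}$$

and outputs $w_T$. The matrix may depend on the profile, on $B$ and on $T$, but not on the data.

*Example.* SGD, heavy ball, Nesterov momentum and ASGD are linear methods. They remain so under any prescribed stepsize and momentum schedules, restarts and iterate averaging.

Let $T^*(B,\epsilon)$ be the least $T$ for which some linear method guarantees

$$\mathbf E\|w_T-w_*\|_H^2\le\epsilon\,\|w_0-w_*\|_H^2 \tag{4}$$

for every $w_0$ and every noiseless Gaussian problem with admissible $H$.

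## 3 Ladder momentum

The parameters are a time scale $\tau$ and damping weights $\varphi_0,\dots,\varphi_J$ satisfying

$$\tau\ge2\sqrt\kappa,\qquad \varphi_j\ge2^{-j-2},\qquad \sum_j\varphi_j\le1. \tag{5}$$

Define

$$F(v):=v+\sum_{j=0}^J\varphi_j\frac{2^jv}{v+2^j},\qquad F_0:=F(\tfrac14)\in[\tfrac14,\tfrac12],\qquad \rho:=\frac{4\tau-1}{4\tau+1}.$$

> **Algorithm 1: Ladder**
>
> **Parameters:** $w_0$; $\tau$; $\varphi_0,\dots,\varphi_J$; a positive integer $n$.
>
> 1. Find the roots $v_1,\dots,v_{2J+4}$ of $F(v)^2=F_0^2$.
> 2. For each $k$, set $u^k\leftarrow0\in\mathbb R^d$, $\ \beta_k=\rho\dfrac{\tau+v_k}{\tau-v_k}$, $\ \gamma_k=\dfrac{\tau\rho}{F(v_k)F'(v_k)(\tau-v_k)^2}$.
> 3. For $t=0,\dots,2n-2$, perform Steps 4 and 5.
> 4. Compute $g_t$ and set $u^k\leftarrow\beta_ku^k+g_t$ for all $k$.
> 5. Set $w_{t+1}\leftarrow w_0-\frac1\mu\sum_k\gamma_ku^k$.
> 6. Output $\bar w=\frac1n\sum_{t=n}^{2n-1}w_t$.

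**Step 1.** The rational function $F$ has degree $J+2$. Its poles cut the real line into $J+2$ intervals, and on each of them $F'>0$ and $F$ takes every real value. Hence all $2J+4$ roots are real and simple, and bisection finds them. One root is $1/4$ and the others are negative.

**Step 2.** The root $1/4$ gives $\beta_k=1$, and every other root gives $|\beta_k|<1$. If all $\varphi_j$ were set to zero, two buffers would remain and we would recover the heavy ball method.

**Steps 4 and 5.** Apart from computing the gradient, an iteration takes $O(d(J+1))$ time and memory. The iterates have the form (3) with $K_{ts}$ depending only on $t-s$. For $\mu=1$, the generating function of these coefficients is

$$K(z)=\sum_k\frac{\gamma_kz}{1-\beta_kz}=\frac1{F(v)^2-F_0^2}-\frac1{F(\tau)^2-F_0^2},\qquad v=\tau\,\frac{1-\rho z}{1+\rho z}. \tag{6}$$

To check the second equality, use the identities

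$$\frac1{F(v)^2-F_0^2}=\sum_k\frac{1}{2F(v_k)F'(v_k)(v-v_k)},\qquad \frac1{v-v_k}-\frac1{\tau-v_k}=\frac{2\tau\rho z}{(\tau-v_k)^2(1-\beta_kz)}.$$

**Step 6.** The output is a fixed combination of the iterates, so Ladder is a linear method with at most $2n$ iterations.

## 4 Convergence rate analysis

*Notation.* In all proofs we rescale $(x,y)$ so that $\mu=1$. Write $e_t=w_t-w_*$, $\ \xi_t=g_t-He_t$ and $\ell_t=\mathbf E\|e_t\|_H^2$. A superscript $i$ denotes the component along the unit eigenvector of $H$ with eigenvalue $h_i$.

### 4.1 Four measures of the spectrum: $D$, $D_\varphi$, $S$, $\Gamma$

Let

$$D_\varphi:=\sum_j\frac{2^jm_j}{\varphi_j},\qquad S:=\sum_i\sqrt{\lambda_i/\mu},\qquad \Gamma:=\sum_i\lambda_i/\mu.$$

The rate of Ladder depends on the weights through $D_\varphi$. We use two choices, both of which satisfy (5):

$$\varphi_j^{\rm opt}=\frac{\sqrt{2^jm_j}}{2\sqrt D}+2^{-j-2},\qquad \varphi_j^{\rm unif}=\frac1{2J+2}+2^{-j-2}.$$

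**Lemma 1.** *We have $D_{\varphi^{\rm opt}}\le2D$ and $D_{\varphi^{\rm unif}}\le(2J+2)S$. Moreover,*

$$S/2\le D\le(J+1)S,\qquad D\le C\sqrt{d\Gamma}.$$

The proof is in Appendix A.

### 4.2 Separable bounds on the noise

For any linear method, define

$$R(h):=hK(I+hK)^{-1},\qquad p(h):=(I+hK)^{-1}\mathbf 1=\mathbf 1-R(h)\mathbf 1.$$

The matrix $R(h)$ is strictly lower triangular. The entry $p_t(h)$ is a polynomial of degree at most $t$ with $p_t(0)=1$.

The next lemma shows that, up to constants, the eigendirections interact only through the scalar $\ell_t$. Recursions of this kind are standard for stationary methods (Paquette & Paquette, 2021; Velikanov et al., 2023).

**Lemma 2.** *Every linear method satisfies*

$$e_t^i=p_t(h_i)\,e_0^i-\frac1{h_i}\sum_{s<t}R_{ts}(h_i)\,\xi_s^i, \tag{7}$$

$$\ell_t=\sum_ih_i(e_0^i)^2p_t(h_i)^2+\sum_i\sum_{s<t}R_{ts}(h_i)^2\,\frac{\mathbf E(\xi_s^i)^2}{h_i}. \tag{8}$$

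*Under (2), $\ \mathbf E(\xi_s^i)^2/h_i\le(\alpha\ell_s+\sigma^2)/B$. For noiseless Gaussian problems, also $\mathbf E(\xi_s^i)^2/h_i\ge\ell_s/B$.*

*Proof.* As vectors indexed by time, (3) reads $(I+h_iK)e^i=e_0^i\mathbf 1-K\xi^i$. This gives (7). The $\xi_s$ are martingale differences, which gives (8).

Given the past, $B\operatorname{Var}(\xi_s^i)$ is the variance of $x^i(x^Tw_s-y)$. By (2) and the Cauchy–Schwarz inequality, this is at most

$$\mathbf E\big[(x^i)^2(x^Te_s)^2\big]+\sigma^2h_i\le h_i\big(\alpha\|e_s\|_H^2+\sigma^2\big).$$

In the noiseless Gaussian case, the variance equals $h_i\|e_s\|_H^2+(h_ie_s^i)^2$. ∎

### 4.3 Response of a single direction

For the iterates of Ladder, $R_{ts}(h)=r_{t-s}(h)$, where

$$\sum_{t\ge0}r_t(h)z^t=1-\frac1{1+hK(z)},\qquad \sum_{t\ge0}p_t(h)z^t=\frac1{(1-z)(1+hK(z))}. \tag{9}$$

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. If (5) holds, $1\le h\le\kappa$, and $j\in\{0,\dots,J\}$ satisfies $h\le4^{j+1}$, then*

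$$\sum_{t\ge0}\rho^{-2t}r_t(h)^2\le\frac{C_12^j}{\tau\varphi_j},\qquad \sum_{t\ge0}\rho^{-2t}p_t(h)^2\le C_1\tau.$$

The proof is in Appendix B.

### 4.4 Fast rates for regression with Ladder

**Theorem 4.** *Assume (2) and (5), and let $H$ be admissible. If $\tau\ge2C_1\alpha D_\varphi/B$ and $n\ge\tau$, then*

$$\mathbf E\|\bar w-w_*\|_H^2\le Ce^{-n/\tau}\|w_0-w_*\|_H^2+C\,\frac{\sigma^2d}{Bn}.$$

*With $\varphi=\varphi^{\rm opt}$, one can take $\tau=O(\sqrt\kappa+\alpha D/B)$.*

*Proof.* Put $U_t=\sum_ir_t(h_i)^2$. For $i\in I_j$ we have $h_i\le4^{j+1}$, so Lemma 3 gives

$$\frac\alpha B\sum_t\rho^{-2t}U_t\le\frac{\alpha C_1D_\varphi}{B\tau}\le\frac12. \tag{10}$$

By linearity, the error is the sum of the errors of two runs on the same covariates. The first starts at $w_0$ and has noiseless labels. The second starts at $w_*$ and has the true labels. At the cost of a factor 2, we bound them separately.

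*First run.* By Lemma 2,

$$\ell_t\le\sum_ih_i(e_0^i)^2p_t(h_i)^2+\frac\alpha B\sum_{s<t}U_{t-s}\ell_s.$$

Multiply by $\rho^{-2t}$ and sum over $t<2n$. By Lemma 3 and (10), the sum $W=\sum_{t<2n}\rho^{-2t}\ell_t$ satisfies $W\le C_1\tau\ell_0+W/2$. By convexity and $\rho\le e^{-1/(2\tau)}$, the error of the average is at most

$$\rho^{2n}W/n\le2C_1e^{-n/\tau}\ell_0.$$

*Second run.* Now $\ell_t\le B^{-1}\sum_{s<t}U_{t-s}(\alpha\ell_s+\sigma^2)$. Induction and (10) give $\alpha\ell_t\le\sigma^2$, so $\mathbf E(\xi_s^i)^2\le2\sigma^2h_i/B$.

Set $r_t=0$ and $p_t=1$ for $t<0$, so that $r_t=p_{t-1}-p_t$ for all $t$. By (7), component $i$ of the averaged error is $-h_i^{-1}\sum_{s<2n}\bar r_s\xi_s^i$, where

$$\bar r_s=\frac{p_{n-1-s}(h_i)-p_{2n-1-s}(h_i)}n.$$

Lemma 3 gives $\sum_{s<2n}\bar r_s^2\le2(n+2C_1\tau)/n^2\le C/n$. Each of the $d$ directions therefore contributes at most $C\sigma^2/(Bn)$. ∎

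## 5 Lower bound for all linear methods

The classical lower bound for exact gradients uses the fact that $p_T$ is small on $[1,\kappa]$. We show that sampling noise also limits the growth of $p_T$ in the complex plane. These limits, taken over all scales, must be compatible with $p_T(0)=1$.

### 5.1 Noise limits complex growth

**Lemma 5.** *Suppose that a linear method with $B=1$ and $N$ iterations guarantees (4) on all admissible noiseless Gaussian problems. Let $q=p_N/\sqrt{3(N+1)d\epsilon}$. Then there are finite $A_0,\dots,A_J\ge0$ with $\sum_jm_jA_j\le N$ such that*

$$\log|q(h(1+\zeta))|\le A_j|\zeta|^2\qquad\text{for all }h\in[1,4^j],\ \zeta\in\mathbb C. \tag{11}$$

*Proof.* Choose any $h_i\in[1,4^j]$ for each $i\in I_j$. Let $H=\operatorname{Diag}(h_1,\dots,h_d)$, which is admissible, and let $e_0^i=h_i^{-1/2}$. Then $\ell_N\le\epsilon d$, and Lemma 2 gives

$$\ell_t\ge\sum_ip_t(h_i)^2+\sum_i\sum_{s<t}R_{ts}(h_i)^2\ell_s. \tag{12}$$

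Since $p_t=1-\sum_sR_{ts}$, induction shows that every $\ell_t$ is positive. Define

$$a_{it}=\sum_{s<t}R_{ts}(h_i)^2\,\frac{\ell_s}{\ell_t},\qquad a_i=\sum_{t=1}^Na_{it}.$$

By (12), $\sum_ia_i\le N$ and $p_t(h_i)^2\le\ell_t$.

Fix $i$ and $\zeta$, and write $h=h_i$. Multiplying $(I+h(1+\zeta)K)\,p(h(1+\zeta))=\mathbf 1$ by $(I+hK)^{-1}$ gives

$$p(h(1+\zeta))=p(h)-\zeta R(h)\,p(h(1+\zeta)).$$

Let $\pi_t=p_t(h(1+\zeta))/\sqrt{\ell_t}$ and $V_t=N+1+\sum_{s\le t}|\pi_s|^2$, with $V_{-1}=N+1$. The Cauchy–Schwarz inequality, applied to row $t$ of the last display, yields

$$|\pi_t|^2\le\Big(\frac1{N+1}+|\zeta|^2a_{it}\Big)V_{t-1}.$$

Hence $|\pi_N|^2\le V_N\le(N+1)\exp(1+a_i|\zeta|^2)$. Since $\ell_N\le\epsilon d$, this implies $\log|q(h_i(1+\zeta))|\le a_i|\zeta|^2$.

Let $A(h)$ be the least $A\ge0$ such that $\log|q(h(1+\zeta))|\le A|\zeta|^2$ for all $\zeta$. This function depends only on $q$, and we have shown that $\sum_iA(h_i)\le N$ for every choice of the $h_i$. Taking suprema separately in each $h_i$ proves the claim with $A_j=\sup_{[1,4^j]}A$. These numbers are finite because $A_j\le A_J$ and $m_J\ge1$. ∎

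### 5.2 The damping budget

**Lemma 6.** *If a polynomial $q$ satisfies (11) for $j=0,\dots,J$ and $|q(0)|>1$, then*

$$\sum_{j=0}^J\frac{2^j}{A_j}\le\frac C{\log|q(0)|}.$$

The proof, in Appendix C, combines the differential inequality method of Carleman (1933) with a strengthened Wirtinger inequality. The constant depends neither on $J$ nor on the degree of $q$.

### 5.3 The optimal rate

**Theorem 7.** *For every profile with $\kappa\ge4$, every $B\ge1$ and every $\epsilon\in(0,\frac12]$,*

$$c\Big(\sqrt\kappa+\frac DB\Big)\log\frac1\epsilon\ \le\ T^*(B,\epsilon)\ \le\ C\Big(\sqrt\kappa+\frac DB\Big)\log\frac1\epsilon.$$

*Proof.* The upper bound follows from Theorem 4. For the lower bound, take a method with $T$ iterations that guarantees (4).

*Iterations.* Every $h\in[1,\kappa]$ is an eigenvalue of an admissible matrix. Taking $e_0$ along its eigenvector, (8) gives $p_T(h)^2\le\epsilon$. The extremal property of Chebyshev polynomials then gives $\sqrt\epsilon\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^T$. Hence $T\ge\frac18\sqrt\kappa\log\frac1\epsilon$.

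*Samples.* By repeating each query point $B$ times, we may regard the method as a linear method with batch size 1 and $BT$ iterations. Run it $k$ times, starting each run at the previous output. The result is a linear method with $N=kBT$ iterations and accuracy $\epsilon^k$. Its polynomial $q$ from Lemma 5 has

$$\log|q(0)|=\tfrac12\Big(k\log\tfrac1\epsilon-\log\big(3(kBT+1)d\big)\Big),$$

which is positive for large $k$. By the Cauchy–Schwarz inequality and Lemmas 5 and 6,

$$D\le\Big(\sum_jm_jA_j\Big)\Big(\sum_j\frac{2^j}{A_j}\Big)\le\frac{CkBT}{\log|q(0)|}.$$

Letting $k\to\infty$ gives $BT\ge cD\log\frac1\epsilon$. The two lower bounds together prove the theorem. ∎

The reduction to batch size 1 also applies to any prescribed schedule of batch sizes. Such schedules therefore need $\Omega(D\log\frac1\epsilon)$ samples as well.

## 6 Discussion

### 6.1 Insights into the convergence rate

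**Critical batch size.** Ladder enjoys linear speedup up to $B^*=\lceil D/\sqrt\kappa\rceil$. At this batch size it uses $O(D\log\frac1\epsilon)$ samples and $O(\sqrt\kappa\log\frac1\epsilon)$ iterations. By Theorem 7, no linear method improves either bound at any batch size.

**Power laws.** Let $\lambda_i=i^{-a}$ with $a>1$ fixed. Then $m_j\le d\,4^{-j/a}$, and this bound is tight up to a constant when $a=2$. Summing in (1) and using $D\ge\max\{d,2^J\}$ gives Table 1. For $a>2$, a single sample per iteration achieves the rate of accelerated gradient descent with exact gradients.

| Exponent | $\Gamma$ (SGD, heavy ball) | $\sqrt{d\Gamma}$ (general ASGD bound) | $D$ (Ladder) | $B^*$ |
|---|---|---|---|---|
| $1<a<2$ | $d^a$ | $d^{(1+a)/2}$ | $d$ | $d^{1-a/2}$ |
| $a=2$ | $d^2$ | $d^{3/2}$ | $d\log^2d$ | $\log^2d$ |
| $a>2$ | $d^a$ | $d^{(1+a)/2}$ | $d^{a/2}$ | $1$ |

*Table 1. Orders of the number of samples sufficient to halve the error, and of the critical batch size of Ladder.*

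**Unknown profile.** With $\varphi^{\rm unif}$, the method needs only $\mu$, $\kappa$ and an upper bound on $\alpha S$. By Lemma 1, the price is a factor $O(\log\kappa)$ in the term $D/B$.

**Scope of the lower bound.** Theorem 7 does not cover data-dependent coefficients, matrix preconditioners or reuse of samples. Some restriction is necessary, since with $d^2$ memory one can solve a noiseless Gaussian problem exactly from $d$ samples.

### 6.2 Comparison with other methods

**Ladder vs ASGD.** For Gaussian data, the guarantees of Jain et al. (2018a) and Liu & Belkin (2020) have time scale

$$\sqrt{(\kappa+\Gamma/B)(1+d/B)}\ \ge\ \sqrt\kappa+\sqrt{d\Gamma}/B.$$

By Lemma 1, our time scale is never larger, up to a constant. For $\lambda_i=i^{-3}$, their bound reaches $O(\sqrt\kappa)$ only when $B$ is of order $d$, whereas ours does so at $B=1$. Their analyses do, however, allow weaker moment assumptions than (2).

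**Ladder vs heavy ball.** The lower bounds of Morwani et al. (2026) concern heavy ball and ASGD on a fixed Gaussian problem. Theorem 7 concerns all linear methods, including time-varying ones, in the worst case over spectra below a given profile.

**Ladder vs corner gradient descent.** The closest work is that of Yarotsky (2025), which builds on Yarotsky & Velikanov (2025). It identifies stationary methods with contours in the complex plane, accelerates SGD on infinite-dimensional power-law problems using contours with a corner, and proposes rational approximations with finite memory. The idea of shaping the transfer function to trade acceleration against noise is thus already present there, and the exponents in Table 1 are consistent with that work. We add a non-asymptotic guarantee for a finite-memory method on arbitrary spectra, the optimal dependence on $B$, and the matching lower bound.

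**Other related ideas.** Several momentum buffers are used by Lucas et al. (2019) and Pagliardini et al. (2025). Geometrically spaced poles are a classical tool for controlling phase over a band of frequencies (Oustaloup et al., 2000). The quantity $\operatorname{tr}H^{1/2}$ appears in the zeroth-order bounds of Yue et al. (2023), for a different oracle.

## 7 Extensions

Ladder also works when the noise comes from sampling coordinates. Let $f$ be a quadratic with admissible Hessian $H$, and partition the coordinates evenly among several nodes. Each node independently picks a uniformly random subset of its coordinates, of a common size, for a total of $B$. Let $g_t$ equal $\frac dB\nabla f(w_t)$ on the chosen coordinates and zero elsewhere.

Lemma 3 of Richtárik & Takáč (2013) computes expected quadratic forms under this sampling. Applied to a rank-one matrix, with the nonpositive block-diagonal term dropped, it gives

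$$\operatorname{Var}(u^Tg_t\mid w_t)\le\frac dB\sum_ku_k^2\big(\nabla_kf(w_t)\big)^2\qquad\text{for every }u\text{ and every partition.} \tag{13}$$

**Corollary 8.** *Use the weights $\varphi^{\rm unif}$. If*

$$n\ge\tau\ge\max\Big\{2\sqrt\kappa,\ 4C_1(J+1)\frac dB\max_k\frac{(H^{1/2})_{kk}}{\sqrt\mu}\Big\},$$

*then $\mathbf E\|\nabla f(\bar w)\|^2\le2C_1e^{-n/\tau}\|\nabla f(w_0)\|^2$.*

*Proof.* Lemma 3 gives $\sum_t\rho^{-2t}r_t(h)^2\le2C_1(J+1)\sqrt h/\tau$. Let $W=\sum_{t<2n}\rho^{-2t}\mathbf E\|\nabla f(w_t)\|^2$. Multiply (7) by $h_i$, take second moments, and apply (13) to each eigenvector. This yields

$$W\le C_1\tau\|\nabla f(w_0)\|^2+\frac{2C_1(J+1)d}{B\tau}\sum_{s<2n}\rho^{-2s}\sum_k(H^{1/2})_{kk}\,\mathbf E\big(\nabla_kf(w_s)\big)^2.$$

The last term is at most $W/2$. We conclude as for the first run in Theorem 4. ∎

## A Proof of Lemma 1

We have $S/2\le\sum_j2^jm_j\le S$. The bounds on $D_\varphi$ follow by keeping only the first term of each weight. Expanding the square in (1) gives $D\ge\sum_j2^jm_j$, and the Cauchy–Schwarz inequality gives $D\le(J+1)\sum_j2^jm_j$.

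Finally, $m_j\le\min\{d,4^{-j}\Gamma\}$, so $\sqrt{2^jm_j}\le\min\{2^{j/2}\sqrt d,\ 2^{-j/2}\sqrt\Gamma\}$. Summing two geometric series gives $\sqrt D\le C(d\Gamma)^{1/4}$. ∎

## B Proof of Lemma 3

**1. The transfer function.** Let

$$\theta=1-\frac h{F(\tau)^2-F_0^2},\qquad \omega=\sqrt{h/\theta-F_0^2}.$$

Since $F(\tau)\ge\tau\ge2\sqrt\kappa$, we have $\theta\in[\frac12,1]$ and $\omega^2\in[\frac34h,2h]$. By (6),

$$\frac1{1+hK(z)}=\frac{F(v)^2-F_0^2}{\theta\,(F(v)^2+\omega^2)}=\frac1\theta-G(v),\qquad G(v):=\frac{h/\theta^2}{F(v)^2+\omega^2}. \tag{14}$$

The map $z\mapsto v$ sends the disc $|z|\le1/\rho$ onto the half-plane $\operatorname{Re}v\ge0$ together with $\infty$. It sends the uniform probability measure on the boundary circle to the measure $\tau\,d\nu/(\pi(\tau^2+\nu^2))$ on the line $v=\mathrm i\nu$.

In the closed half-plane, $\operatorname{Re}F>0$ except at $v=0$, where $F=0$. Hence $F\ne\pm\mathrm i\omega$ there. Also $G(\infty)=0$, so (14) has no pole in the disc. It vanishes at $z=1$, which corresponds to $v=1/4$. Thus both series in (9) converge on a neighborhood of the disc, and Parseval's identity applies on its boundary.

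**2. The size of $G$.** For $\nu\ge0$, the definition of $F$ and (5) give

$$\operatorname{Im}F(\mathrm i\nu)\ge\nu,\qquad |F(\mathrm i\nu)|\le2\nu,\qquad \operatorname{Re}F(\mathrm i\nu)\ge\frac{\varphi_j2^j\nu^2}{\nu^2+4^j}.$$

In particular $|F+\mathrm i\omega|\ge\omega$, so $|G|\le6\omega/|F-\mathrm i\omega|$. Therefore

$$|G(\mathrm i\nu)|\le12\quad(0\le\nu\le\omega/4),\qquad |G(\mathrm i\nu)|\le12\,\omega/\nu\quad(\nu\ge2\omega). \tag{15}$$

Since $\omega^2\le8\cdot4^j$, on $[\omega/4,2\omega]$ we have $\operatorname{Re}F(\mathrm i\nu)\ge\varphi_j\omega^2/(528\cdot2^j)$.

The function $Z=1/(F-\mathrm i\omega)$ has no pole in the closed right half-plane and equals $1/v+O(v^{-2})$ at infinity. Cauchy's theorem on large half-discs gives $\int_{\mathbb R}\operatorname{Re}Z(\mathrm i\nu)\,d\nu=\pi$. Since $\operatorname{Re}Z=|Z|^2\operatorname{Re}F\ge0$, it follows that

$$\int_{\omega/4}^{2\omega}|G(\mathrm i\nu)|^2d\nu\le36\omega^2\cdot\frac{528\cdot2^j}{\varphi_j\omega^2}\cdot\pi\le\frac{C2^j}{\varphi_j}. \tag{16}$$

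The function $|G(\mathrm i\nu)|$ is even in $\nu$. So (15) and (16) give $\int_{\mathbb R}|G(\mathrm i\nu)|^2d\nu\le C2^j/\varphi_j$.

**3. The first bound.** We have $r_0=0$. For $t\ge1$, by (9) and (14), $r_t$ is the coefficient of $z^t$ in $G$. Hence

$$\sum_t\rho^{-2t}r_t^2\le\frac1{\pi\tau}\int_{\mathbb R}|G(\mathrm i\nu)|^2d\nu\le\frac{C2^j}{\tau\varphi_j}.$$

**4. The second bound.** Direct computation gives $1-z=\dfrac{2\tau(v-\frac14)}{(\tau-\frac14)(\tau+v)}$. Hence

$$\sum_t\rho^{-2t}p_t^2\le\frac\tau{4\pi}\int_{\mathbb R}\frac{8+2|G(\mathrm i\nu)|^2}{\nu^2+1/16}\,d\nu.$$

This bound does not involve $j$, so we may choose $j$ with $4^j\le h<4^{j+1}$. By (15) and (16), the integral is at most $C+C2^j/(\varphi_j\omega^2)$. This is bounded by an absolute constant because $\omega^2\ge\frac34\,4^j$ and $\varphi_j\ge2^{-j-2}$. ∎

## C Proof of Lemma 6

Let $M=\log|q(0)|>0$. Taking $\zeta=-1$ in (11) gives $A_j\ge M$, so the terms with $j\le1$ contribute at most $3/M$. We may therefore assume $J\ge2$. For functions on $[0,\pi]$, write $\|\psi\|^2=\frac2\pi\int_0^\pi\psi^2$.

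**1. A strengthened Wirtinger inequality.** Let $A>0$, and let $\psi$ be Lipschitz with $0\le\psi(\vartheta)\le A\sin^2\vartheta$. We claim that

$$\|\psi'\|^2\ge\|\psi\|^2+\frac{\|\psi\|^3}{225A}. \tag{17}$$

Write $\psi=b\sin\vartheta+r$, with $r$ orthogonal to $\sin\vartheta$. Then $0\le b\le\|\psi\|\le A$. The sine expansion gives $\|r'\|^2\ge4\|r\|^2$, and hence

$$\|\psi'\|^2-\|\psi\|^2=\|r'\|^2-\|r\|^2\ge\tfrac34\|r'\|^2.$$

If $b\le\|\psi\|/2$, then $\|r'\|^2\ge3\|\psi\|^2\ge3\|\psi\|^3/A$, and (17) holds.

Otherwise, choose $\vartheta_0\in(0,\pi/2)$ with $\sin\vartheta_0=b/(2A)$. Then $\vartheta_0\le\pi b/(4A)$, $\ r(0)=0$ and $r(\vartheta_0)\le-b^2/(4A)$. By the Cauchy–Schwarz inequality,

$$\|r'\|^2\ge\frac2\pi\cdot\frac{r(\vartheta_0)^2}{\vartheta_0}\ge\frac{b^3}{2\pi^2A}\ge\frac{\|\psi\|^3}{16\pi^2A},$$

and (17) holds again.

**2. A differential inequality.** Define

$$\psi(s,\vartheta)=\max\{0,\ \log|q(1+e^{2s+2\mathrm i\vartheta})|\},\qquad f(s)=\|\psi(s,\cdot)\|.$$

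For $j\ge1$, let $s_j=\frac12\log(4^j-1)$. Applying (11) with $h=1+e^{2s}$ gives

$$0\le\psi(s,\vartheta)\le4A_j\min\{1,e^{4s}\}\sin^2\vartheta\qquad\text{for }s\le s_j. \tag{18}$$

The function $\psi$ is locally Lipschitz, $\pi$-periodic in $\vartheta$, and harmonic where it is positive. Its square has a locally Lipschitz gradient and satisfies $\Delta(\psi^2)=2|\nabla\psi|^2$ almost everywhere. Integrating over $\vartheta$ gives

$$(f^2)''=2\|\partial_s\psi\|^2+2\|\partial_\vartheta\psi\|^2.$$

Where $f>0$ we have $|f'|\le\|\partial_s\psi\|$, and so $ff''\ge\|\partial_\vartheta\psi\|^2$. With $c_0=1/900$, (17) and (18) now yield

$$f''\ge f+c_0f^2/A_j\qquad\text{for almost every }s\le s_j\text{ with }f(s)>0. \tag{19}$$

**3. Initial conditions.** The circle $s=s_1$ has center 1 and radius 3. Its Poisson kernel at the point 0 is at most 2. Subharmonicity of $\max\{0,\log|q|\}$ therefore gives $M\le\sqrt2f(s_1)$. By the maximum principle, the set $\{f>0\}$ is a half-line $(s_*,\infty)$, where $-\infty\le s_*<s_1$.

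Let $\chi=e^{-s}f$. Then $\chi(s_1)\ge M/\sqrt6$. Also $\chi\to0$ as $s\downarrow s_*$, by continuity if $s_*$ is finite and by (18) otherwise.

By (19), $(e^{2s}\chi')'=e^s(f''-f)\ge0$ on $(s_*,s_J]$. If $\chi'$ were negative at a point of this interval, it would be negative at all earlier points, which contradicts $\chi\to0$. Hence $Q:=\chi'/\chi\ge0$ on $(s_*,s_J]$.

**4. Integration over scales.** For $j=2,\dots,J$ and $s\in(s_{j-1},s_j)$, put $\eta(s)=c_0e^s/A_j$. Then (19) reads

$$Q'+Q^2+2Q\ge\chi\eta.$$

By (18), $\chi\eta=c_0f/A_j\le4c_0\le1$. The Lipschitz function $\tilde Q=\min\{Q,1\}$ therefore satisfies $\tilde Q'+3\tilde Q\ge\chi\eta$ almost everywhere on $[s_1,s_J]$. Indeed, on $\{Q<1\}$ this follows from $Q^2\le Q$, and on $\{Q\ge1\}$ we have $\tilde Q=1$ and $\tilde Q'=0$ almost everywhere.

Dividing by $\chi$ and using $(1/\chi)'=-Q/\chi$, we obtain

$$\eta\le\Big(\frac{\tilde Q}\chi\Big)'+\frac{\tilde QQ+3\tilde Q}\chi\le\Big(\frac{\tilde Q-4}\chi\Big)'.$$

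Since $0\le\tilde Q\le1$, integration gives

$$\int_{s_1}^{s_J}\eta\,ds\le\frac4{\chi(s_1)}\le\frac{4\sqrt6}M.$$

Finally, $e^{s_j}-e^{s_{j-1}}\ge2^{j-1}$, so the integral is at least $\frac{c_0}2\sum_{j=2}^J2^j/A_j$. This proves the lemma. ∎
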